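# Round bounds for split certificates of the determinant and the rank profile matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Dumas, Lucas and Pernet certify the determinant and the rank profile matrix of an invertible $n\times n$ matrix with linear communication, but in $\Theta(n)$ rounds. Their certificates are *split*: each response is computed from the earlier messages and from only one of the two triangular factors. They are also *first-order sound*: they stay sound over $\mathbb F[\varepsilon]/(\varepsilon^2)$.

We determine how far the number of rounds can be reduced for public-coin, perfectly complete algebraic certificates with these two properties. Over $\mathbb C$, such a certificate with $R$ rounds, $Kn$ field elements and $K$ matrix-vector products must have $K=\Omega(n^{1/(2\cdot4^R)})$. Thus $\Omega(\log\log n)$ rounds are necessary when $K$ is polylogarithmic. Conversely, over any field with more than $25n$ elements, we construct such certificates with $O(\log\log n)$ rounds, $O(n\log\log n)$ communication and at most two products.

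## 1. Introduction

In an interactive certificate, a *Prover* commits to the result of a computation and then answers random challenges from a *Verifier*. Three costs concern us: the number of field elements exchanged, the number of products of the input matrix by a vector, and the number of *rounds*, that is, of messages from the Prover.

Let $A$ be an invertible $n\times n$ matrix over a field $\mathbb F$. Its *rank profile matrix* $\mathcal R_A$ is the permutation matrix whose leading rectangular submatrices have the same ranks as those of $A$ [7]. When all leading principal minors are nonzero, $A$ has *generic rank profile*. Then $A=LU$ with $L$ unit lower triangular and $U$ upper triangular, and the diagonal entries of $U$ are the *pivots*.

Dumas, Lucas and Pernet [6] certify the pivots, the determinant and $\mathcal R_A$ with linear communication. Their Prover runs one Gaussian elimination and afterwards only applies the factors to vectors. The price is a linear number of rounds.

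With Kaltofen [4], they later used Laurent polynomials to reach constantly many rounds for triangular equivalence and for the row and column rank profiles. Their certificates for the pivots, the determinant and $\mathcal R_A$ kept $\Theta(n)$ rounds. The determinant has a two-round certificate that uses characteristic polynomials in place of elimination [5]. Generic delegation [9] takes polylogarithmically many rounds, with a Prover who evaluates a parallel circuit.

We ask how many rounds are needed if the Prover works from the triangular factors. We let her do far more than in [6]. A response may be any rational function of $L$ and the earlier responses, or any rational function of $U$ and the earlier responses. We call such a certificate *split*. Triangular solves, inverses of the factors and their Laurent polynomials are all allowed, with no bound on degree or running time.

We first prove a lower bound over $\mathbb C$ (Theorems 1 and 2). It applies to public-coin, perfectly complete algebraic certificates that are split and remain sound over the dual numbers, as those of [6] do. With $R$ rounds, $Kn$ field elements and $K$ products,
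$$n<(2400K)^{2\cdot 4^R}.$$
In this class, therefore, no certificate for the determinant or for $\mathcal R_A$ combines constantly many rounds and products with linear communication.

We then give certificates in the same class with $O(\log\log n)$ rounds and $O(n\log\log n)$ communication (Theorems 4 and 5). So, in this class and for polylogarithmic $K$ at least a constant times $\log\log n$, the optimal number of rounds is $\Theta(\log\log n)$.

| Problem | Source | Prover uses | Rounds | Communication | Products |
|---|---|---|---|---|---|
| Det, RPM | [6, §2] | factors | 1 | $O(n^2)$ | 1 |
| Det, Pivots, RPM | [6, §3–4], [4] | factors | $\Theta(n)$ | $O(n)$ | 1 |
| Det | [5] | char. polynomial | 2 | $O(n)$ | 1 |

*Table 1: Earlier certificates for invertible matrices.*

| Problem | Source | Rounds | Communication | Products | Field |
|---|---|---|---|---|---|
| Det, Pivots, RPM | §4 | at least $(\frac12-o(1))\log_2\log_2n$ | $n\log^{O(1)}n$ | $\log^{O(1)}n$ | $\mathbb C$ |
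| Det, Pivots | §5.2 | $O(\log\log n)$ | $O(n\log\log n)$ | 1 | $\#\mathbb F>25n$ |
| RPM | §5.3 | $O(\log\log n)$ | $O(n\log\log n)$ | 2 | $\#\mathbb F>25n$ |

*Table 2: New bounds for split, first-order sound certificates.*

By [5], a lower bound for the determinant needs some restriction on the certificate. We do not know whether soundness over $\mathbb C$ alone would suffice in ours. It also does not cover the bare statement that $A$ has generic rank profile, when no pivots are committed.

Derivatives were used to bound algebraic communication by Abelson [1]; see [2] for recent work. Round elimination is a standard method of communication complexity [10]. The new ingredient here is a commutator identity for split Provers, which we combine with rank profiles to remove one round at a time. Our upper bound adapts the checksum and sampling method of Reingold, Rothblum and Rothblum [11] to Schur complements. It also uses a spanning argument in the spirit of [12] and the Laurent polynomials of [4].

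We write $\mu(A)$ for the cost of a product by $A$, $\omega$ for the exponent of matrix multiplication, and $\widetilde O$ to omit logarithmic factors. For a square matrix $\xi$, let $\xi_-$ be its strictly lower triangular part and $\xi_+=\xi-\xi_-$. Finally, $[X,Y]=XY-YX$ and $\mathbb D=\mathbb F[\varepsilon]/(\varepsilon^2)$.

## 2. Split and first-order sound certificates

### 2.1 Algebraic certificates

Throughout, $L$ is unit lower triangular and $U$ is invertible upper triangular. We consider three statements about an invertible matrix $A$.

- **Det**, with commitment $\delta$: $\det A=\delta$.
- **Pivots**, with commitment $d$: $A=LU$, and $U$ has diagonal $d$.
- **RPM**, with commitment a permutation matrix $P$: $AP^T=LU$, and $P^TUP$ is upper triangular.

Over a field, the last statement is equivalent to $P=\mathcal R_A$ [6, §4.3]. All three make sense over $\mathbb D$.

A certificate with $R$ rounds alternates $R$ messages from the Prover with public challenges $c_1,\dots,c_R$. The first message contains the commitment. A message consists of field elements, called *symbols*, and of discrete data from a finite set, such as permutations or flags. Challenges come from finite sets, and their distribution depends only on the earlier challenges and discrete data.

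For each value of the challenges and discrete data, the Verifier finally runs a fixed straight-line program on the symbols. It may use constants, arithmetic operations and products of $A$ or $A^T$ by vectors it has computed. He accepts if all divisors are invertible and certain designated values are zero. Branching can be simulated by flags that the Prover sends and the Verifier checks. We require *perfect completeness*: the honest Prover is always accepted.

### 2.2 The two properties

The honest Prover holds the factors of $A\mathcal R_A^T=LU$.

**Definition 1.** A certificate is *split* if its inputs can be partitioned into finitely many constructible pieces with the following property. On each piece, and for each value of the earlier challenges, the honest discrete data are constant and each honest symbol is given by a fixed rational expression, defined on the piece. This expression involves either only $L$ and the earlier symbols, or only $U$ and the earlier symbols.

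The earlier symbols include those of the current message. One may think of two parties, holding $L$ and $U$, who compose each message by talking in front of the Verifier.

**Definition 2.** A certificate is *first-order sound* if every false statement is accepted with probability at most $1/2$, even when the entries of $A$ and the symbols lie in $\mathbb D$.

A nonzero polynomial over $\mathbb D$ of degree $k$ vanishes at a random point of $S^m$, for finite $S\subset\mathbb F$, with probability at most $k/|S|$. To see this, apply the Schwartz–Zippel lemma to one of its two components. The usual soundness arguments therefore extend to $\mathbb D$.

For example, take the LDUP certificate [6, Protocol 6] and put $A'=AP^T$. It is split by inspection. The Verifier checks that the $d_i$ are invertible and that
$$\sum_i d_i(\lambda_i+z_i)(\phi_i+x_i)=\lambda^TA'\phi .$$
The challenges $\lambda_i,\phi_i$ are drawn for $i=n,\dots,1$, each pair after the responses $z_i,x_i$. As a polynomial in $\lambda_1,\phi_1$, this equation holds identically only if $d_1=A'_{11}$, the responses $x_1,z_1$ are correct, and the same equation holds for the Schur complement of $A'_{11}$. By induction, a wrong $d$ or $x$ passes with probability at most $2n/|S|$, also over $\mathbb D$. The rank profile matrix certificate [6, Protocol 10] adds only a product by a permuted $U$ and one more identity test.

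## 3. Lower bound toolbox

In this section $\mathbb F=\mathbb C$. We fix a split certificate for Det or Pivots that uses at most $Q$ symbols.

The dishonest Prover will answer honestly for an infinitesimally perturbed matrix. After each challenge she changes the perturbation, in a direction that does not affect her earlier messages. Her aim is to end with a perturbation that the Verifier's products do not detect.

### 3.1 Invisible directions

One piece of Definition 1 contains the matrices $LU$ for all $p=(L,U)$ in a dense Zariski open set $\Omega$. On $\Omega$, the discrete data depend only on the challenges. The symbols, and all values computed by the Verifier, are regular functions of $p$.

For $\xi\in\mathbb C^{n\times n}$, let $\partial_\xi$ be the derivative in the direction $(L\xi_-,\ \xi_+U)$, and put
$$p+\varepsilon\xi=\big(L(\mathrm{Id}+\varepsilon\xi_-),\ (\mathrm{Id}+\varepsilon\xi_+)U\big).$$
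A regular function $f$ takes the value $f(p)+\varepsilon\,\partial_\xi f(p)$ at this point. The product of the two perturbed factors is $L(\mathrm{Id}+\varepsilon\xi)U$.

A *history* is a sequence $h=(c_1,\dots,c_t)$ with $0\le t\le R$. For $t<R$, define
$$T_h(p)=\{\xi:\ \partial_\xi y(p)=0\text{ for every symbol }y\text{ of messages }1,\dots,t+1\}.$$
This space has codimension at most $Q$, and it can only shrink when $h$ is extended.

**Lemma 1.** *If $\xi\in T_h(p)$, then $\xi_-$ and $\xi_+$ belong to $T_h(p)$.*

*Proof.* We go through the symbols in order. Suppose that $\partial_{\xi_-}$ and $\partial_{\xi_+}$ annihilate, at $p$, all symbols before $y$. If $y$ is a function of these and of $L$, the chain rule gives $\partial_{\xi_+}y=0$. Hence $\partial_{\xi_-}y=\partial_\xi y=0$. The case of $U$ is symmetric. ∎

For an interval $I\subset\{1,\dots,n\}$, let $\mathcal M_I$ be the space of matrices supported on $I\times I$. For a subspace $V\subset\mathcal M_I$, put
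$$V^\perp=\{Z\in\mathcal M_I:\ \operatorname{tr}(Z\xi)=0\text{ for all }\xi\in V\},\qquad \operatorname{rk}V=\max_{Z\in V}\operatorname{rank}Z .$$
We write $Z|_J$ for the restriction of $Z$ to $J\times J$, and likewise $V|_J$.

### 3.2 A commutator identity

**Lemma 2.** *There is a point $p\in\Omega$ with the following property, for every history $h$ of length less than $R$ and every interval $I$. Let $T=T_h(p)\cap\mathcal M_I$ and $Z\in T^\perp$. If $\xi,\zeta\in T$ satisfy $Z\xi=\xi Z=Z\zeta=\zeta Z=0$, then*
$$\operatorname{tr}\big(Z[\xi_-,\zeta_-]\big)=0 .$$

*Proof.* There are finitely many choices of $h$, $I$ and $\rho=\operatorname{rank}Z$. It suffices to find a dense open set of suitable points for each choice. Shrink $\Omega$ so that $T(p)=T_h(p)\cap\mathcal M_I$ has constant dimension. Then $T$ and $T^\perp$ are vector bundles.

*Choice of $p$.* Consider the variety of pairs $(p,Z)$ with $Z\in T(p)^\perp$ of rank $\rho$, and its projection to $\Omega$. If an irreducible component is not dominant, remove the closure of its image from $\Omega$. If it is dominant, generic smoothness gives a smooth dense open subset on which the projection is a submersion. Repeat on the complement of that subset, which has smaller dimension.

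This process ends, and submersions have local sections. So, at each remaining point $p$, every $Z\in T(p)^\perp$ of rank $\rho$ extends to a local holomorphic section of $T^\perp$ of constant rank $\rho$.

*Brackets.* Extend $Z$ in this way, and extend $\xi,\zeta$ to local sections of $T$. For any two local sections $\alpha,\beta$ of $T$, applying the vector fields to $L$ and $U$ shows that $[\partial_\alpha,\partial_\beta]=\partial_\gamma$, where
$$\gamma=\partial_\alpha\beta-\partial_\beta\alpha+[\alpha_-,\beta_-]-[\alpha_+,\beta_+]. \tag{1}$$
The bracket annihilates the symbols and $\gamma$ takes values in $\mathcal M_I$. Hence $\gamma$ is a section of $T$.

By Lemma 1 we may take $(\alpha,\beta)=(\xi_-,\zeta_+)$. Then $\gamma_+=\partial_{\xi_-}\zeta_+$, and this is a section of $T$ by Lemma 1 again. Therefore
$$\operatorname{tr}(Z\,\partial_{\xi_-}\zeta_+)=0. \tag{2}$$

*Conclusion.* Since $Z$ has constant rank, its derivative $\partial_{\xi_-}Z$ at $p$ has the form $XZ+ZY$. As $Z\zeta=\zeta Z=0$ at $p$, we get $\operatorname{tr}((\partial_{\xi_-}Z)\zeta)=0$ there. Differentiating the identity $\operatorname{tr}(Z\zeta)=0$ and subtracting (2) gives, at $p$,
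$$\operatorname{tr}(Z\,\partial_{\xi_-}\zeta_-)=0 .$$
By symmetry, $\operatorname{tr}(Z\,\partial_{\zeta_-}\xi_-)=0$ at $p$. Now take $(\alpha,\beta)=(\xi_-,\zeta_-)$ in (1). The equation $\operatorname{tr}(Z\gamma)=0$ becomes the stated identity. ∎

We fix this point $p$ from now on and write $T_h$ for $T_h(p)$.

### 3.3 Rank profiles and diagonal blocks

Let $T=T_h\cap\mathcal M_I$, and cut $I$ into $g$ intervals of length $w$, called *windows*. We show that a low rank matrix in $T^\perp$ has, on average, a very small rank on the windows that avoid its rank profiles.

**Lemma 3.** *Let $Z\in T^\perp$ have rank at most $w/4$. After discarding at most $4\operatorname{rank}Z$ windows, the remaining windows $J$ satisfy*
$$\sum_J\operatorname{rank}(Z|_J)\le 4Q/w .$$

*Proof.* Scan the rows of $Z$ from the top, and mark the index of each row that is independent of those already scanned. Do the same from the bottom, and then for the columns in both directions. Discard every window that contains a marked index.

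Let $J$ be a remaining window and $\rho_J=\operatorname{rank}(Z|_J)$. Choose $\rho_J$ rows and $\rho_J$ columns in $J$ that give an invertible submatrix. Each chosen row $i$ is a combination of rows before $J$, and also of rows after $J$. The same holds for each chosen column $k$. So there are vectors $a_i^<,b_k^<$ supported in $I$ before $J$, and $a_i^>,b_k^>$ supported in $I$ after $J$, with
$$(a_i^<)^TZ=(a_i^>)^TZ=e_i^TZ,\qquad Zb_k^<=Zb_k^>=Ze_k .$$

For vectors $u,v$ supported on $J$ with $u^TZ=0$ and $Zv=0$, put
$$\xi=(b_k^>-b_k^<)u^T,\qquad \zeta=v(a_i^<-a_i^>)^T .$$
Both lie in the space $\mathcal K=\{X\in\mathcal M_I:\ ZX=XZ=0\}$. Their strictly lower parts are $\xi_-=b_k^>u^T$ and $\zeta_-=v(a_i^<)^T$. Since $Z\zeta_-=0$,
$$\operatorname{tr}(Z[\xi_-,\zeta_-])=(u^Tv)\,(a_i^<)^TZb_k^>=(u^Tv)\,Z_{ik}. \tag{3}$$
Formula (3) also holds when $\xi$ and $\zeta$ are built from different windows, and then $u^Tv=0$.

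Within one window, $u$ and $v$ range over subspaces of $\mathbb C^J$ of codimension at most $w/4$. The pairing $u^Tv$ thus has rank at least $w/2$. By (3), the bilinear form $\operatorname{tr}(Z[\xi_-,\zeta_-])$ has rank at least $\frac w2\sum_J\rho_J$ on $\mathcal K$.

By Lemma 2, this form vanishes on $\mathcal K\cap T$, which has codimension at most $Q$ in $\mathcal K$. Its rank is therefore at most $2Q$. ∎

### 3.4 Removing one round

Suppose that, after challenge $c$, the Prover needs a perturbation orthogonal to a space $N_c$ of low rank. The next lemma turns this into a requirement of the same kind before $c$ is known, on a shorter interval. We keep the notation of Section 3.3.

We use Flanders' lemma [8]: over an infinite field, if $Z_0$ has maximal rank in a linear space of matrices, then every member of the space maps $\ker Z_0$ into $\operatorname{im}Z_0$.

**Lemma 4.** *Let $c$ be a random variable with finitely many values, and let $N_c\subset\mathcal M_I$ be subspaces with $\operatorname{rk}N_c\le r$. Let $m\ge1$ be an integer with $4mr\le w$. Then there are subspaces $N_J\subset\mathcal M_J$, one for each window, with $\operatorname{rk}N_J\le2m$ and the following property. For a uniform window $J$ independent of $c$, the inclusion*
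$$N_J^\perp\subset T+N_c^\perp \tag{4}$$
*fails with probability at most $\dfrac{4mr}{g}+\dfrac{4Q}{m|I|}$.*

*Proof.* Put $N'_c=N_c\cap T^\perp$, so that $(N'_c)^\perp=T+N_c^\perp$. Then (4) holds whenever $N'_c|_J\subset N_J$.

Draw independent copies $c^{(1)},\dots,c^{(m)}$ of $c$. For $0\le i\le m$, let
$$V_i=N'_{c^{(1)}}+\dots+N'_{c^{(i)}},\qquad \rho_i(J)=\operatorname{rk}(V_i|_J).$$
A generic $Z\in V_m$ has $\operatorname{rank}(Z|_J)=\rho_m(J)$ for all $J$ at once, and its rank is at most $mr$. By Lemma 3, after discarding at most $4mr$ windows, we have $\sum_J\rho_m(J)\le4Q/w$.

For $0\le i<m$, call $(i,J)$ *bad* if $\rho_{i+1}(J)>\rho_i(J)$ or $\rho_i(J)>m$. The sequence $\rho_i(J)$ is nondecreasing, so at most $\rho_m(J)$ values of $i$ are bad for a given $J$. A uniform pair $(i,J)$ is therefore bad with probability at most $4mr/g+4Q/(mgw)$. By averaging, fix $i$ and $c^{(1)},\dots,c^{(i)}$ so that this bound holds over the choice of $J$ and $c=c^{(i+1)}$.

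If $\rho_i(J)>m$, put $N_J=0$. Otherwise choose $Z_0\in V_i|_J$ of rank $\rho_i(J)$ and put
$$N_J=\{Z\in\mathcal M_J:\ Z(\ker Z_0)\subset\operatorname{im}Z_0\}.$$
Every member has rank at most $2\operatorname{rank}Z_0\le2m$. If $(i,J)$ is not bad, then $Z_0$ still has maximal rank in $V_{i+1}|_J$. Flanders' lemma then gives $N'_c|_J\subset N_J$. ∎

## 4. Round lower bounds

### 4.1 Determinant and pivots

**Theorem 1.** *Let $K\ge1$. Consider a split certificate over $\mathbb C$, in the sense of Section 2, for Det or Pivots in dimension $n$. Suppose that it has $R$ rounds, at most $Kn$ symbols and at most $K$ products, and that*
$$n\ge(324K)^{2\cdot4^R}.$$
*Then, for some complex matrix $A$ with generic rank profile, a Prover sending symbols in $\mathbb D$ gets a false commitment accepted with probability greater than $1/2$. In particular, the certificate is not first-order sound.*

*Proof.* Let $Q=Kn$, let $p=(L,U)$ be the point of Lemma 2, and let $A=LU$.

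*Parameters.* Put $\theta_0=\lceil17\sqrt K\rceil\le18\sqrt K$ and $\theta_{s+1}=\theta_s^4$. The hypothesis gives $n\ge\theta_R^4$. Define
$$w_R=\lfloor n\theta_0^2/\theta_R^2\rfloor,\qquad w_s=\theta_s^6\,w_{s+1}\quad(0\le s<R).$$
Then $w_s=w_R\theta_R^2/\theta_s^2$. It follows that $n/2\le w_0\le n$ and $w_R>\theta_R^2$. Since $Q/w_0\le2K\le\theta_0^2$, we also have $Q/w_s\le\theta_s^2$ for all $s$.

The only interval of level $0$ is $I_0=\{1,\dots,w_0\}$. Each interval of level $s<R$ is cut into $\theta_s^6$ intervals of level $s+1$, of length $w_{s+1}$.

*Backward construction.* For every history $h$ of length $R-s$ and every interval $I$ of level $s$, we define a subspace $N_{h,I}\subset\mathcal M_I$ with $\operatorname{rk}N_{h,I}\le\theta_s^2$.

First let $s=0$. Let $A\phi_j$ and $A^T\lambda_k$ be the products computed in the honest run on $A$ with challenges $h$. Let $N_{h,I_0}$ be the restriction to $I_0$ of the space of all matrices
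$$\sum_j(U\phi_j)a_j^T+\sum_kb_k(\lambda_k^TL),\qquad a_j,b_k\in\mathbb C^n .$$
These have rank at most $K$. Every $\xi\in N_{h,I_0}^\perp$ satisfies
$$\xi U\phi_j=0,\qquad\lambda_k^TL\xi=0\qquad\text{for all }j,k. \tag{5}$$

Now let $h$ have length $R-s-1$, let $c$ be the next challenge, and let $I$ have level $s$. Apply Lemma 4 to $T_h\cap\mathcal M_I$ and the spaces $N_{(h,c),I}$, with
$$r=\theta_s^2,\qquad m=\theta_s^3,\qquad g=\theta_s^6 .$$
This is allowed because $4mr=4\theta_s^5\le\theta_R^2<w_{s+1}$. For the intervals $J\subset I$ of level $s+1$, we obtain spaces $N_{h,J}$ with $\operatorname{rk}N_{h,J}\le2\theta_s^3\le\theta_{s+1}^2$. The inclusion
$$N_{h,J}^\perp\subset T_h+N_{(h,c),I}^\perp \tag{6}$$
fails with probability at most $8/\theta_s$.

*Choice of intervals.* Draw a uniform chain $I_0\supset I_1\supset\dots\supset I_R$, with $I_s$ of level $s$, independently of the challenges. The probability that (6) fails at some step along the chain is at most
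$$\sum_s 8/\theta_s\le 8/17+8/17^4+8/17^{16}+\dots<1/2 .$$
Fix a chain for which it is less than $1/2$ over the challenges alone.

*The dishonest Prover.* Since $\operatorname{rk}N_{\emptyset,I_R}\le\theta_R^2<w_R$, this space does not contain the identity of $\mathcal M_{I_R}$. So some $\xi_0\in N_{\emptyset,I_R}^\perp$ has nonzero trace. The Prover sends the honest first message for $p+\varepsilon\xi_0$. The determinant she commits to, directly or as the product of the pivots, is
$$(1+\varepsilon\operatorname{tr}\xi_0)\det A\ne\det A .$$

Write $h_t=(c_1,\dots,c_t)$. After challenge $c_t$, if (6) holds, she chooses
$$\xi_t\in N_{h_t,I_{R-t}}^\perp\quad\text{with}\quad\xi_t-\xi_{t-1}\in T_{h_{t-1}} .$$
If $t<R$, she then sends the honest message number $t+1$ for $p+\varepsilon\xi_t$. With probability greater than $1/2$ she reaches $\xi_R$. As the spaces $T_{h_t}$ decrease, all her messages are then the honest messages for $p+\varepsilon\xi_R$.

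*Acceptance.* The Verifier would accept these messages on input $\widetilde A=A+\varepsilon L\xi_RU$. Indeed, his designated values vanish identically on $\Omega$, and his divisors are nonzero at $p$.

His run on $A$ is identical to his run on $\widetilde A$, by induction on the steps of the program. A vector that he multiplies by the input is congruent to some $\phi_j$ modulo $\varepsilon$, so the two results differ by $\varepsilon L\xi_RU\phi_j$. This is zero by (5). Products by the transpose are treated in the same way. Hence he accepts. ∎

**Remark 1.** Replace $\varepsilon$ in these messages by a small complex number. The committed determinant is then wrong by an amount of order $\varepsilon$, while every test holds up to $O(\varepsilon^2)$.

### 4.2 Rank profile matrix

A permutation cannot be perturbed infinitesimally. We instead encode the pivots of a matrix in the rank profile matrix of a matrix three times larger, keeping the two factors apart.

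**Theorem 2.** *Let $K\ge1$. If a split, first-order sound certificate over $\mathbb C$ for RPM in dimension $N$ has $R$ rounds, at most $KN$ symbols and at most $K$ products, then*
$$N<(2400K)^{2\cdot4^R}.$$

*Proof.* Assume $N\ge3$ and let $n=\lfloor N/3\rfloor$. Write $k^1,k^2,k^3$ for the indices $3k-2,3k-1,3k$. Let $E$ be the $3n\times n$ matrix with $Ee_k=e_{k^1}+e_{k^3}$. For a complex $n\times n$ matrix $A=LU$ and $d\in\mathbb D^n$, define
$$\widehat A=EAE^T+\bigoplus_{k=1}^n\begin{bmatrix}-d_k&1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad \Pi=\bigoplus_{k=1}^n\begin{bmatrix}0&1&0\\1&0&0\\0&0&1\end{bmatrix}.$$
Pad both with an identity block to dimension $N$.

We compute $\widehat A\Pi^T=\widehat L\widehat U$ by pivoting in $\widehat A$ at $(k^1,k^2)$, $(k^2,k^1)$ and $(k^3,k^3)$, for $k=1,\dots,n$. Suppose that, before step $k$, the remaining matrix has the displayed form, with $A$ replaced by its Schur complement on the indices $k,\dots,n$. That complement has first row $(U_{kl})_{l\ge k}$ and first column $(L_{lk}U_{kk})_{l\ge k}$.

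Column $k^2$ and row $k^2$ each contain a single nonzero entry, equal to $1$. So the first two pivots cause no update. The third pivot is $U_{kk}$, and its update restores the displayed form for $k+1$. It follows that:

- the entries of $\widehat U$ are polynomials in $U$ and $d$;
- the entries of $\widehat L$ are polynomials in $L$ and the pivots $U_{kk}$;
- $\widehat U_{k^1k^2}=U_{kk}-d_k$.

The entries $\widehat U_{k^1k^2}$ are exactly those that conjugation by $\Pi$ moves below the diagonal. So the RPM statement holds for $(\widehat A,\Pi)$ if and only if $d$ is the list of pivots of $A$.

We can now certify Pivots. The Prover puts $d$ at the start of her first message, and the parties run the given certificate on $\widehat A$ with commitment $\Pi$. The result is split, since the pivots are now earlier symbols. A product by $\widehat A$ costs one product by $A$, and there are at most $KN+n\le6Kn$ symbols.

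A false $d$ is accepted with probability at most $1/2$. Theorem 1 therefore gives $n<(1944K)^{2\cdot4^R}$. We conclude using $N\le5n$ and $(2400/1944)^8>5$. ∎

**Corollary 1.** *Over $\mathbb C$, a split, first-order sound certificate for Det, Pivots or RPM with $n\log^{O(1)}n$ symbols and $\log^{O(1)}n$ products has at least $(\frac12-o(1))\log_2\log_2n$ rounds.*

## 5. Certificates with doubly logarithmic round complexity

Let $\mathbb F$ be any field containing a finite set $S$ of at least $25n$ nonzero elements, and let $2\le K\le n$. All soundness arguments are carried out over $\mathbb D$, which includes the case of $\mathbb F$.

### 5.1 Merging Schur complements

Assume here that $n$ is a power of two, and let $n=tb$. Suppose that the leading principal minors of orders $b,2b,\dots,n-b$ are invertible. For $1\le j\le t$, let $B_j$ be the $b\times b$ Schur complement of the leading submatrix of order $(j-1)b$ in that of order $jb$. If $A=LU$, then $B_j=L_jU_j$, where $L_j,U_j$ are the diagonal blocks of the factors.

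A *$b$-claim* is a pair of vectors $(\phi,\psi)$ of length $n$, cut into blocks $\phi_j,\psi_j$ of length $b$. It is *true* if the minors above are invertible and $B_j\phi_j=\psi_j$ for all $j$. A list of pivots amounts to a $1$-claim, while an $n$-claim is checked with one product.

We reduce a $(b/s)$-claim to a $b$-claim in three rounds. The factor $s$ grows as a power of the number $t$ of blocks, which is why few reductions will be needed. For $b\ge2$, let $\sigma$ be the least power of two with $\sigma^4>Kt$. Thus $\sigma\ge2$ and $\sigma^4\le16Kt$. Put
$$s=\min(\sigma,b),\qquad\nu=2\sigma^2,\qquad\Delta=2s\nu,$$
and fix distinct $\alpha_1,\dots,\alpha_t\in\mathbb F$.

Each block $j$ has $s$ sub-blocks, on which the given claim has parts $\phi_{jk},\psi_{jk}$. We write a vector of length $b$ as a triple: its parts before, on and after sub-block $k$.

Given $\beta\in S^b$, a *witness* for block $j$ is a $2b\times2s$ matrix $W_j=\begin{bmatrix}Y_j\\V_j\end{bmatrix}$ with $B_jY_j=V_j$ and with the following *prescribed entries*, for $1\le k\le s$. Stars denote free entries.

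| Column | in $Y_j$ | in $V_j$ |
|---|---|---|
| $k$ | $(*,\ \phi_{jk},\ 0)$ | $(0,\ \psi_{jk},\ *)$ |
| $s+k$ | $(*,\ 0,\ 0)$ | $(\beta_{<k},\ *,\ *)$ |

The honest Prover builds the witnesses from two vectors $x,x'$ of length $n$. She takes $x_{jk}=U_{j,k}\phi_{jk}$, where $U_{j,k}$ is the diagonal sub-block $k$ of $U_j$, and $x'_j=L_j^{-1}\beta$. Let $X_j$ have column $k$ equal to $(0,x_{jk},0)$ and column $s+k$ equal to $((x'_j)_{<k},0,0)$. Then
$$Y_j=U_j^{-1}X_j,\qquad V_j=L_jX_j. \tag{7}$$
She sends checksums of all the witnesses, but only a sample of the witnesses themselves.

| Prover | | Verifier |
|---|:-:|---|
| | $\xleftarrow{\ \beta\ }$ | draws $\beta\in S^b$ |
| $C_i=\sum_j\alpha_j^iW_j$ for $0\le i<\Delta$ | $\xrightarrow{x,\ x',\ (C_i)}$ | (a) checks the $C_i$ at all prescribed positions |
| | $\xleftarrow{\ \rho\ }$ | draws $\rho\in S^{2s}$ |
| $o_j=W_j\rho$ for all $j$ | $\xrightarrow{(o_j)}$ | (b) checks $\sum_j\alpha_j^io_j=C_i\rho$ for all $i$ |
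| | $\xleftarrow{\ \mathcal J\ }$ | draws $\lceil t/\sigma\rceil$ independent uniform blocks, forming $\mathcal J$ |
| | $\xrightarrow{(W_j)_{j\in\mathcal J}}$ | (c) checks their prescribed entries, and $W_j\rho=o_j$ |
| | $\xleftarrow{\ \rho'\ }$ | draws $\rho'\in S^{2s}$ |

*Protocol 1: From a $(b/s)$-claim to a $b$-claim. Block $j$ of the new claim consists of the two halves of $o_j+W_j\rho'$ if $j\in\mathcal J$, and of $o_j$ otherwise.*

The Verifier ignores $x$ and $x'$. They are sent so that the protocol is split.

**Theorem 3.** *Protocol 1 is split. If $A$ has generic rank profile and the given claim is true, the honest Prover passes all checks and the new claim is true. If the given claim is false over $\mathbb D$, the probability that the checks pass and the new claim is true is at most*
$$(ts+2)/|S|+\exp(-2\sigma).$$
*The communication is $O(Kn)$. The Verifier uses $\widetilde O(Kn)$ operations and no product by $A$. Given $L$ and $U$, the Prover uses $O(sn^2/t)+\widetilde O((K+s)n)$ operations.*

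*Proof.* For an honest Prover, triangularity shows that (7) has the prescribed entries, and $B_jY_j=L_jX_j=V_j$. So all checks pass and the new claim is true. The vector $x$ uses only $U$, and $x'$ uses only $L$. Given these, the $Y_j$ use only $U$ and the $V_j$ use only $L$. No symbol mixes the two halves of the witnesses, so the protocol is split.

Now let the given claim be false. We may assume that the minors of orders $b,\dots,n-b$ are invertible, since otherwise every $b$-claim is false.

*Uniqueness of witnesses.* Let $B_j^{<k}$ be the leading submatrix of $B_j$ on the sub-blocks before $k$. If it is not invertible, its image modulo $\varepsilon$ is a proper subspace, which contains $\beta_{<k}$ with probability at most $1/|S|$. We exclude these events, at a cost of $ts/|S|$.

If block $j$ now has a witness, its last $s$ columns show that every $B_j^{<k}$ is invertible. The witness is then unique. Its column $k$ says that the Schur complement on sub-block $k$ maps $\phi_{jk}$ to $\psi_{jk}$. By the quotient property of Schur complements, witnesses for all blocks would make the given claim true. So some block has no witness.

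Let $W_j^*$ be the witness of block $j$ if there is one. Otherwise let it be any fixed matrix with the prescribed entries.

*The checksums force many deviations.* Fix checksums $(C_i)$ that pass (a). Call $o_j$ *valid* if $B_j$ maps its upper half to its lower half. Call $\rho\in\mathbb F^{2s}$ *lucky* if some response $(o_j)$ passes (b), is valid in every block, and differs from $(W_j^*\rho)$ in at most $\nu$ blocks.

Suppose that the lucky vectors contain a basis $\rho_1,\dots,\rho_{2s}$, with responses $(o_j^{(l)})$. Define $\widetilde W_j$ by $\widetilde W_j\rho_l=o_j^{(l)}$. By linearity, $B_j\widetilde Y_j=\widetilde V_j$ and $\sum_j\alpha_j^i\widetilde W_j=C_i$. Moreover, $\widetilde W_j=W_j^*$ outside at most $2s\nu=\Delta$ blocks.

At each prescribed position, (a) gives
$$\sum_j\alpha_j^i(\widetilde W_j-W_j^*)=0\qquad(0\le i<\Delta).$$
Any $\Delta$ or fewer columns of the Vandermonde matrix $(\alpha_j^i)$ are independent, so all these differences are zero. Every $\widetilde W_j$ is then a witness, a contradiction. The lucky vectors therefore lie in a hyperplane, and $\rho$ is lucky with probability at most $1/|S|$.

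*The sample finds a deviation.* Suppose that $\rho$ is not lucky and that (b) holds. Either some $o_j$ is invalid, or $o_j\ne W_j^*\rho$ in more than $\nu$ blocks. In the second case, $\mathcal J$ misses all these blocks with probability at most
$$(1-\nu/t)^{t/\sigma}\le\exp(-2\sigma).$$
If $\mathcal J$ contains such a block $j$, a matrix $W_j$ that passes (c) has the prescribed entries and differs from $W_j^*$. It is not a witness, so $B_jY_j\ne V_j$.

In both cases, the error of the new claim in some block is a nonzero affine function of $\rho'$. It vanishes with probability at most $1/|S|$. Adding the four probabilities gives the stated bound.

*Costs.* The checksums have $4bs\Delta\le16b\sigma^4\le256Kn$ entries. The sampled witnesses have at most $4n+4b\sigma=O(Kn)$ entries, and everything else has size $O(n)$.

A product by the $\Delta\times t$ matrix $(\alpha_j^i)$ costs $\widetilde O(\Delta+t)$ operations [3]. Check (b) needs $2b$ such products. Check (a) needs $2b+1$ of them, since only the $2b$ positions holding $\phi$ or $\psi$ vary with $j$. The Verifier's total is $\widetilde O(Kn)$. The Prover needs $4bs$ such products, and $O(ts)$ triangular products or solves of order $b$. ∎

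### 5.2 Pivots and determinant

Put $\ell=1+\log_{5/4}(1+\log_Kn)$.

**Theorem 4.** *If $\#\mathbb F>25n$ and $2\le K\le n$, then Pivots and Det, for invertible matrices, have split, first-order sound, perfectly complete certificates with $O(\ell)$ rounds and $O(\ell Kn)$ communication. The Verifier computes one product and runs in time $\mu(A)+\widetilde O(Kn)$. After the elimination, the Prover uses $O(K^{1/4}n^2)$ operations.*

*Proof.* Pad $A$ with an identity block to a power of two $n'<2n$. The Prover sends $d$, and the Verifier checks that its entries are invertible. The Pivots statement is then equivalent to the $1$-claim $\phi=(1,\dots,1)$, $\psi=d$.

Starting from $t=1$, repeatedly replace $t$ by $ts$, with $s$ as in Section 5.1, until $t=n'$. Each step except possibly the last raises $Kt$ at least to the power $5/4$. So there are $O(\ell)$ steps. The parties run Protocol 1 for these steps in reverse order. They end with an $n'$-claim, which the Verifier checks with one product.

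Completeness and splitness follow from Theorem 3. For soundness, $t$ at least doubles at each step. Hence $\sum(ts+2)\le4n'<8n$, and each value of $\sigma$ occurs at most four times. A false statement is accepted with probability at most
$$\frac{8n}{|S|}+4\sum_{i\ge1}\exp(-2^{i+1})<\frac{8n}{|S|}+\frac1{10}. \tag{8}$$
The costs follow by summation, using $s/t\le2K^{1/4}t^{-3/4}$ and $K\le n$.

For Det, the Prover also sends $P=\mathcal R_A$. The parties certify the pivots $d$ of $AP^T$, and the Verifier checks that $\delta=\det P\prod_kd_k$. ∎

### 5.3 Rank profile matrix

Let $A'=AP^T=LU$, and define $\pi$ by $P_{i,\pi(i)}=1$. The matrix $P^TUP$ is upper triangular exactly when its inverse is, that is, when $(U^{-1})_{ik}=0$ whenever $\pi(i)>\pi(k)$. Following the idea of [4, §6], we test this through the Laurent polynomial
$$f(X)=\sum_{i,k}(U^{-1})_{ik}\,x_k\,X^{\pi(k)-\pi(i)},\qquad x=L^{-1}\beta, \tag{9}$$
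where $\beta$ is random.

One value of $f$ can be read from the pivots of a rank one update. Let $\gamma_i=z^{-\pi(i)}$ and $y^T=\gamma^TU^{-1}$. Then
$$f(z)=\sum_kz^{\pi(k)}x_ky_k,\qquad A'+\tau\beta\gamma^T=L(\mathrm{Id}+\tau xy^T)U. \tag{10}$$
The update thus multiplies the leading principal minor of order $k$ by $m_k=1+\tau\sum_{i\le k}x_iy_i$.

| Prover | | Verifier |
|---|:-:|---|
| $P=\mathcal R_A$, pivots $d$ of $A'$ | $\xrightarrow{P,\ d}$ | |
| | $\xleftarrow{\ \beta\ }$ | draws $\beta\in S^n$ |
| $x$ and $f$ from (9) | $\xrightarrow{x,\ f}$ | reads $f$ as a polynomial of degree $<n$ |
| | $\xleftarrow{\ z\ }$ | draws $z\in S$ |
| $y$, and $\tau\in S$ with all $m_k\ne0$ | $\xrightarrow{y,\ \tau}$ | checks that the $m_k$ are invertible and $f(z)=\sum_kz^{\pi(k)}x_ky_k$ |
| Theorem 4 | $\longleftrightarrow$ | $A'$ has pivots $d_k$ |
| Theorem 4 | $\longleftrightarrow$ | $A'+\tau\beta\gamma^T$ has pivots $d_km_k/m_{k-1}$ |

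*Protocol 2: Rank profile matrix of an invertible matrix. The element $\tau$ is sent as discrete data.*

**Theorem 5.** *If $\#\mathbb F>25n$ and $2\le K\le n$, then Protocol 2 is a split, first-order sound, perfectly complete certificate for RPM on invertible matrices, with $O(\ell)$ rounds and $O(\ell Kn)$ communication. The Verifier computes two products and runs in time $2\mu(A)+\widetilde O(Kn)$. The Prover uses $O(n^\omega+K^{1/4}n^2)$ operations.*

*Proof.* For an honest Prover, (9) has no negative power. Each $m_k$ vanishes for at most one $\tau$, so a suitable $\tau$ exists. All checks pass by (10).

The symbols $x$ use only $L$. The symbols $d$, $f$ and $y$ use only $U$ and $x$. Write $\mathrm{Id}+\tau xy^T=L'U'$, where $L'$ and $U'$ are functions of symbols already sent. The updated matrix has factors $LL'$ and $U'U$, so both runs of Theorem 4 are split.

Now let the statement be false over $\mathbb D$. If $d$ is not the list of pivots of $A'$, the acceptance probability is bounded by (8). Otherwise $A'=LU$, and $(U^{-1})_{ik}\neq0$ for some $i,k$ with $\pi(i)>\pi(k)$.

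In (9), the exponent and the index $k$ together determine $i$. The coefficient of $X^{\pi(k)-\pi(i)}$ is therefore a nonzero linear form in $L^{-1}\beta$, hence in $\beta$. Except with probability $1/|S|$, the true Laurent polynomial has a negative power and differs from the polynomial sent. The two then agree at $z$ with probability at most $(2n-2)/|S|$.

If they disagree at $z$ and the check on $f(z)$ passes, some product $x_ky_k$ is wrong. As $\tau$ is invertible, some $m_k$ is wrong, and the second list of pivots is false. By (8), the total acceptance probability is at most $10n/|S|+1/10\le1/2$.

The Prover finds $\mathcal R_A$ and the factors in $O(n^\omega)$ operations [7]. The same bound covers $U^{-1}$ and the updated factors. The remaining costs are those of Theorem 4, plus $O(n)$ for the Verifier. ∎

Taking $K=2$ in Theorems 4 and 5 gives $O(\log\log n)$ rounds and $O(n\log\log n)$ communication, which meets Corollary 1 up to a constant factor in the number of rounds. Taking $K=n^\eta$, for fixed $0<\eta\le1/2$, gives $O(\log(1/\eta))$ rounds and $O(n^{1+\eta}\log(1/\eta))$ communication. By Theorems 1 and 2, this dependence of the rounds on $\eta$ is also optimal, for large $n$, among split, first-order sound certificates over $\mathbb C$ with constantly many products.
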